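\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{natbib}
\usepackage{algorithm,algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\B}{\mathbb{B}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\tO}{\widetilde{\mathcal{O}}}
\newcommand{\eps}{\epsilon}
\DeclareMathOperator{\BR}{BR}
\DeclareMathOperator{\sgn}{sgn}

\title{Corners and the Curse of Expertise:\\
Regret Exponents for Stackelberg Games\\ with an Omniscient Follower}
\author{Claude}
\date{Autonomous unpublished manuscript}

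\begin{document}
\maketitle

\begin{abstract}
A leader who learns a shared linear reward alongside an omniscient follower may need exponentially many samples, as Zhao, Zhu, Jiao and Jordan showed. We ask which action sets of the follower cause this curse of expertise. We fix a convex body $\cB$ around the origin and consider all games whose reward is linear in the follower's action $b\in\cB$ and in an unknown $d$-dimensional parameter. With exactly observed responses there are only two cases. If $\cB$ has a corner, the regret stays linear for a time exponential in $d$. Otherwise it is $\widetilde\Theta(d\sqrt T)$. With noisy responses there is a continuum of rates. An $\alpha$-H\"older normal gives regret $\mathrm{poly}(d)\,\tO(T^{1-\alpha/2})$, and an explicit body shows that this exponent cannot be improved. We determine the optimal exponent for every planar body. When the follower optimizes to inverse-polynomial precision, we show in every dimension that the curse is absent exactly when the normal is H\"older continuous.
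\end{abstract}

\section{Introduction}

In many cooperative systems a learning agent works with a partner who already understands the task. \citet{zhao} modeled this as a repeated Stackelberg game. The leader does not know the shared reward. The follower knows it and best responds to each of her actions. They found that such a follower can make a linear problem exponentially hard, and called this the \emph{curse of expertise}. They also gave examples in which the responses help, and asked for an analysis that is both unified and sharp.

Consider a driver who corrects the decisions of an autonomous vehicle by choosing an acceleration from a set $\cB$. If $\cB$ is a rectangle, many different situations lead him to the same extreme choice, and the vehicle cannot tell them apart. If $\cB$ is a disc, his choice reveals the direction in which he wants to move. This suggests that the shape of $\cB$ determines whether expertise is a curse.

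Concretely, in round $t$ the leader picks a matrix $a_t$, and the follower picks $b_t\in\cB$ to maximize the shared mean reward $b_t\cdot a_t\theta^\star$. The parameter $\theta^\star\in\R^d$ is unknown to the leader. We fix $\cB$ and take the worst case over the rest of the game. The general upper bound of \citet{zhao} for these games is $T^{(d+1)/(d+2)}$. We ask when $d$ can be removed from the exponent, and how small the exponent can then be. Three situations arise.
\begin{enumerate}
\item \textbf{Corners.} The follower gives one response to a whole cone of payoff vectors. A single corner, however blunt, hides exponentially many alternatives.
\item \textbf{Smooth boundaries.} The response and the reward together determine the payoff vector. With exact observations the leader learns as fast as in a linear bandit.
\item \textbf{Sharp turns next to flat pieces.} Under noise a sharp turn resembles a corner. Whether this is costly depends on how far the response can move just outside the turn.
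\end{enumerate}

\subsection{Main results}

The first result classifies all convex bodies when responses are observed exactly.
\begin{theorem}[Corner dichotomy, informal]
If $\cB$ has a corner, the minimax regret is $\Omega(\min\{T,e^{cd}\})$. If it has none and $b_t$ is observed exactly, the minimax regret is $\widetilde\Theta(d\sqrt T)$.
\end{theorem}

With noisy responses, every exponent between $1/2$ and $1$ occurs.
\begin{theorem}[Noisy responses, informal]
If the normal of $\cB$ is $\alpha$-H\"older, the leader can achieve regret $\tO(d^{(1+\alpha)/2}T^{1-\alpha/2})$. For the sum of an $\ell_{1+\alpha}$ ball and a segment, the minimax regret is $\widetilde\Omega(\min\{T,\sqrt d\,T^{1-\alpha/2}\})$ once $d\gtrsim\log T$.
\end{theorem}

The $\ell_{1+\alpha}$ ball alone admits regret $\mathrm{poly}(d)\,\tO(\sqrt T)$, so smoothness does not determine the exponent of a given body. A doubling inequality does.
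\begin{theorem}[Exponent of a given body, informal]
For every planar $\cB$ with noisy responses, the best exponent of $T$ in a regret bound polynomial in $d$ is $1-\gamma(\cB)/2$, where $\gamma(\cB)$ is the doubling exponent defined by \eqref{eq:D}. If the follower optimizes only up to an error $T^{-1/2}$, the best exponent in every dimension is $1-\kappa(\cB)/2$, where $\kappa(\cB)$ is defined by \eqref{eq:P}. In both cases the exponent is below $1$ if and only if the normal is H\"older continuous.
\end{theorem}

One family of hard games and one UCB algorithm give these results.

\subsection{Related work}

\paragraph{Decentralized Stackelberg games.}
The closest work is \citet{zhao}, whose protocol we use. Their lower bound $T^{(d-4)/(d-2)}$ concerns one game, in which the follower's set is a segment. Their faster rates are proved example by example. \citet{kao} treat tabular cooperative games in which both players learn. Outside the cooperative setting, \citet{roth} optimize against followers with strongly concave utilities, and \citet{bergerault} recover the reward of an entropy-regularized follower. These works impose a form of regularity on the follower. We identify the regularity that is necessary.

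\paragraph{Nonlinear bandits.}
Generalized linear bandits have $\sqrt T$ regret when the derivative of the link is bounded below \citep{filippi,russo}, while ReLU bandits are exponentially hard \citep{dong}. \citet{rajaraman} bound the burn-in cost of ridge bandits on the ball in terms of a scalar link. In our games the mean response is a subgradient of a support function. It is vector valued, may be discontinuous, and differs from the quantity being maximized.

\paragraph{Techniques.}
Our hard games use nearly orthogonal vectors in the way \citet{du} and \citet{lsw} do for misspecified linear models. Our algorithm is a variant of the UCB template of \citet{zhao}. Its analysis uses the determinant argument for linear bandits \citep{abbasi} in a count of eluder type \citep{russo}. Doubling and quasisymmetry conditions for convex functions are familiar from \citet{caffarelli} and \citet{benoist}. To our knowledge they have not been used to characterize regret.

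\section{Formulation}

Fix $m\ge2$ and a compact convex set $\cB$ with $\omega\B^m\subseteq\cB\subseteq\B^m$, where $\omega>0$ and $\B^m$ is the Euclidean unit ball. Define
\[
F(y)=\max_{b\in\cB}b\cdot y,\qquad
\BR_\eta(y)=\{b\in\cB: b\cdot y\ge F(y)-\eta\},\qquad \BR=\BR_0 .
\]
A \emph{game of dimension $d$} consists of a compact set $\Theta\subseteq\B^d$ and a compact set $\cA$ of $m\times d$ matrices of operator norm at most one. The mean reward is $h_\theta(a,b)=b\cdot a\theta$. This is the linear family of \citet{zhao} with feature map $\phi(a,b)=a^\top b$.

The leader knows the game but not $\theta^\star\in\Theta$. In round $t$ she plays $a_t\in\cA$, and the follower plays some $b_t\in\BR_\eta(a_t\theta^\star)$. She observes
\[
r_t=b_t\cdot a_t\theta^\star+\xi_t,\qquad \hat b_t=b_t+\sigma w_t,
\]
where $\xi_t\sim N(0,1)$ and $w_t\sim N(0,I_m)$ are independent of each other and of the past. \emph{We take $\eta=0$ unless stated otherwise.} Lemma~\ref{lem:blind} and Proposition~\ref{prop:ucb} allow $\eta>0$, for use in Section~\ref{sec:tol}. The regret is
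\[
\cR(T)=\mathbb E\sum_{t=1}^T\Big(\max_{a\in\cA}F(a\theta^\star)-F(a_t\theta^\star)\Big).
\]

\paragraph{Minimax regret and its exponent.}
Let $\cR^*(d,T)$ be the supremum over games of dimension $d$, of the infimum over algorithms, of the largest regret over $\theta^\star$ and over the follower's selection rules. Define
\[
\rho_\sigma(\cB)=\inf\{\rho:\text{ for some }C,\ \cR^*(d,T)\le Cd^CT^\rho\text{ for all }d,T\ge1\}.
\]
Such a bound with $\rho<1$ gives average regret $\eps$ after $\mathrm{poly}(d)\,\eps^{-1/(1-\rho)}$ rounds. We say that $\cB$ is \emph{cursed} if $\rho_\sigma(\cB)=1$. For $\eta=0$ our lower bounds need no adversarial tie-breaking: the follower always plays the point $b^\circ(y)$ of least norm in $\BR(y)$.

\paragraph{Corners and smoothness.}
A vector $y\ne0$ is a \emph{normal} at $b$ if $b\in\BR(y)$. A \emph{corner} is a point with two different unit normals. If there is no corner, write $\nu(b)$ for the unit normal at $b\in\partial\cB$. For $\alpha\in(0,1]$, the body is \emph{$\alpha$-smooth} if it has no corner and $\|\nu(b)-\nu(b')\|\le C\|b-b'\|^\alpha$ for some $C$. It is \emph{H\"older smooth} if it is $\alpha$-smooth for some $\alpha$.

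\paragraph{Notations.}
Constants, including those hidden in $\lesssim$, may depend on $\cB$, $\sigma$ and the exponents under discussion. They never depend on $d$, $T$, $\eta$ or the game. A tilde hides powers of $\log(2T)$. The function $F$ is convex, positively homogeneous and $1$-Lipschitz, and $\omega\|y\|\le F(y)\le\|y\|$. For unit vectors $u,u'$ and nonzero $y,w$ we use the elementary bounds
\begin{equation}\label{eq:basic}
\Big\|\frac{u}{F(u)}-\frac{u'}{F(u')}\Big\|\le\frac{2\|u-u'\|}{\omega^2},
\qquad
\angle(y,w)\le\frac{\pi\|w-y\|}{\|y\|}.
\end{equation}

\section{Corners: Curse of expertise}\label{sec:lower}

\subsection{A general lower bound}

Suppose the observations barely change along a segment of payoff vectors, while the reward is higher further along the same line. Then the higher reward can be hidden.

\begin{lemma}\label{lem:blind}
Let $y,z\in\R^m$, $K\ge1$ and $\delta,\eta\ge0$. Suppose that for every $s\in[-1,1]$ there is $b(s)\in\BR_\eta(y+sz)$ with
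\[
\|b(s)-b(0)\|\le\sigma\delta,\qquad |b(s)\cdot(y+sz)-b(0)\cdot y|\le\delta .
\]
Put $\lambda=\max\{1,2\|y\|,2K\|z\|\}$. If $8T\delta^2\le1$ and $d\ge1+4K^2\log(4T)$, then
\[
\cR^*(d,T)\ge\frac{T}{2\lambda}\Big(F(y+Kz)-\max_{|s|\le1}F(y+sz)\Big).
\]
\end{lemma}

Extending the segment by a factor $K$ costs only a factor $K^2$ in dimension. This is why polynomial dependence on $d$ corresponds to a doubling inequality.

\subsection{An exponential lower bound for every corner}

\begin{theorem}\label{thm:corner}
Let $\sigma\ge0$. If $\cB$ has a corner, there are $c>0$ and $d_0$ such that $\cR^*(d,T)\gtrsim\min\{T,e^{cd}\}$ for all $d\ge d_0$ and all $T$. For every $\cB$, we have $\cR^*(d,T)\gtrsim d\sqrt T$ when $d\ge2$ and $T\ge d^2/\omega^2$.
\end{theorem}

In particular $1/2\le\rho_\sigma(\cB)\le1$, and every polytope is cursed.

\begin{remark}[Position of the origin]
Our assumption on the origin excludes only cursed sets. Suppose $\cB$ spans $\R^m$ and the origin is not an interior point. Then $F$ takes both a nonpositive and a positive value on the unit sphere, so $F(y)=0$ for some unit $y$. Since $\cB$ spans $\R^m$, we have $F(-y)>0$. The proof of Lemma~\ref{lem:blind} does not use $\omega$, and the choice $z=-y/2$, $K=4$, $\delta=0$ gives the exponential bound. This covers the segment $\{(1-b,b):0\le b\le 1\}$ in the hard example of \citet{zhao}.
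\end{remark}

\section{UCB with repeated actions}\label{sec:ucb}

\citet{zhao} point out that confidence sets for responses are hard to build, because best responses can be discontinuous in the parameter. We avoid covering arguments by repeating each action and averaging. An average of best responses to one action is again a best response.

\subsection{Algorithm description}

Call $y,y'\in\B^m$ \emph{$\delta$-confusable} if $|F(y)-F(y')|\le\delta$ and $\|b-b'\|\le\sigma\delta$ for some $b\in\BR_\eta(y)$ and $b'\in\BR_\eta(y')$. The algorithm takes constants $H,M\ge1$ and $\gamma\in(0,1]$ such that
\begin{equation}\label{eq:E}
F\big(y\pm K(y'-y)\big)-F(y)\le HK^M\delta^\gamma
\quad\text{for all $K\ge1$ and all $\delta$-confusable $y,y'$.}
\end{equation}
The left side is at most $2K$, so only small $\delta$ needs to be checked. Set
\begin{gather*}
L=d\lceil4\log_2(4T)\rceil,\qquad \beta=\sqrt m+\sqrt{8\log(2T)},\\
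\delta_k=4\beta2^{-k/2},\qquad \eps_k=HL^{M/2}\delta_k^\gamma+2\delta_k .
\end{gather*}

\begin{algorithm}[ht]
\caption{UCB with repeated actions}\label{alg}
\begin{algorithmic}
\STATE Set $\cC=\Theta$. Stop after $T$ rounds, and play arbitrarily if $\cC$ becomes empty.
\FOR{each episode}
\STATE Choose $(a,\theta)\in\cA\times\cC$ to maximize $F(a\theta)$, and let $U$ be the maximum
\FOR{level $k=0,1,2,\dots$}
\STATE Play $a$ for $2^k$ rounds, and let $\hat r,\hat b$ be the average observations in these rounds
\STATE Leave the inner loop if $U-\hat r>\eps_k$
\ENDFOR
\STATE Keep the $\theta'\in\cC$ with $|F(a\theta')-\hat r|\le\delta_k/2$ and $\operatorname{dist}(\hat b,\BR_\eta(a\theta'))\le\sigma\delta_k/2$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:ucb}
If $0\le\eta\le T^{-1/2}$ and \eqref{eq:E} holds for all $\delta\ge T^{-1/2}$, then Algorithm~\ref{alg} has regret $\tO(d^{(M+\gamma)/2}T^{1-\gamma/2})$ in every game of dimension $d$.
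\end{proposition}

We make no claim about running time. For smooth bodies, confusable vectors are close, which gives the following bounds.

\begin{theorem}\label{thm:smooth}
(a) If $\cB$ has no corner and $\sigma=0$, then $\cR^*(d,T)=\tO(d\sqrt T)$.

(b) If $\cB$ is $\alpha$-smooth and $\sigma\ge0$, then $\cR^*(d,T)=\tO(d^{(1+\alpha)/2}T^{1-\alpha/2})$.
\end{theorem}

Part (a) and Theorem~\ref{thm:corner} prove the corner dichotomy. For bodies described by polynomial inequalities, corners remain the only cause of the curse under noise.

\begin{corollary}\label{cor:semi}
For every $\sigma\ge0$, a semialgebraic body is cursed if and only if it has a corner.
\end{corollary}

\subsection{Examples}

\subsubsection{A stadium}

\begin{example}\label{ex:stadium}
For $\alpha\in(0,1]$ let $B_{1+\alpha}$ be the unit $\ell_{1+\alpha}$ ball of $\R^m$, and let
$\cB=\frac12\big(B_{1+\alpha}+[-e_1,e_1]\big)$.
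\end{example}

For $\alpha<1$ the ball turns sharply at $e_2$. Adding the segment inserts a flat piece there. Payoff vectors at distance of order $s$ on one side of $e_2$ give responses that differ by order $s^{1/\alpha}$. On the other side the response jumps across the flat piece.

\begin{theorem}\label{thm:stadium}
The body in Example~\ref{ex:stadium} is $\alpha$-smooth. If $\sigma>0$ and $d\ge200\log(4T)$, then
\[
\cR^*(d,T)\gtrsim\min\Big\{T,\ \sqrt{d/\log(4T)}\;T^{1-\alpha/2}\Big\}.
\]
Hence $\rho_\sigma(\cB)=1-\alpha/2$, and the exponent of $T$ in Theorem~\ref{thm:smooth}(b) is optimal for all $\alpha$ and $m$.
\end{theorem}

\subsubsection{Hidden responses}

Smoothness helps only if the leader can watch the follower.

\begin{proposition}\label{prop:hidden}
There is a planar body with $C^\infty$ boundary and positive curvature for which a leader who sees only the rewards has minimax regret $\gtrsim\min\{T,e^{c\sqrt d}\}$, for some $c>0$ and all large $d$.
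\end{proposition}

This body is $1$-smooth, so responses with any fixed noise level reduce the regret to $\tO(d\sqrt T)$.

\section{Beyond smoothness: The exponent of a given body}\label{sec:exact}

\subsection{Planar bodies}

Let $m=2$. For a closed arc $I$ of the unit circle, of length $|I|>0$, let $\ell(I)$ be the diameter of $\bigcup_{u\in I}\BR(u)$. The whole circle counts as an arc. Let $\gamma(\cB)$ be the supremum of the $\gamma\in(0,1]$ for which some $C$ satisfies
\begin{equation}\label{eq:D}
|J|\,\ell(J)\le C\Big(\frac{|J|}{|I|}\Big)^{C}\ell(I)^\gamma\qquad\text{for all arcs }I\subseteq J.
\end{equation}
Set $\gamma(\cB)=0$ if there is no such $\gamma$. Here $\ell(I)$ measures what the responses reveal on $I$, and $|J|\ell(J)$ measures how far $F$ departs from a linear function near $J$.

\begin{theorem}\label{thm:planar}
For every planar body and every $\sigma>0$,
\[
\rho_\sigma(\cB)=1-\gamma(\cB)/2 .
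\]
Moreover, $\cB$ is cursed if and only if it is not H\"older smooth.
\end{theorem}

\begin{remark}[Discontinuity in the noise]
Take a planar body without corners whose boundary near one point is congruent to the graph of $|x|/\log(1/|x|)$ near $0$. It is not H\"older smooth. Its regret is $\tO(d\sqrt T)$ for $\sigma=0$, yet it is cursed for every $\sigma>0$.
\end{remark}

\subsection{A follower with finite precision}\label{sec:tol}

Now let $m\ge2$ be arbitrary and let $\eta=T^{-A}$ for a fixed $A\ge1/2$. The follower's own total loss is then at most $\sqrt T$. Write $\rho_{\sigma,A}(\cB)$ for the resulting exponent.

A \emph{profile} of $\cB$ is a function
\[
g(s)=\max\{F(y+s\tau),F(y-s\tau)\}-F(y),\qquad s\ge0,
\]
where $y,\tau$ are unit vectors and $\tau\cdot b=0$ for some $b\in\BR(y)$. It is the loss from keeping the response $b$ when the payoff vector moves by $\pm s\tau$. Let $\kappa(\cB)$ be the supremum of the $\kappa\in(0,1]$ for which some $C$ satisfies
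\begin{equation}\label{eq:P}
g(Ks)\le CK^Cg(s)^\kappa\quad\text{for all profiles $g$, all $K\ge1$ and all $s$ with $g(s)\le1$.}
\end{equation}
Set $\kappa(\cB)=0$ if there is no such $\kappa$.

\begin{theorem}\label{thm:tol}
For every body, every $A\ge1/2$ and every $\sigma\ge0$,
\[
\rho_{0,A}(\cB)=\max\{1/2,\,1-A\kappa(\cB)\}\ \le\ \rho_{\sigma,A}(\cB)\ \le\ 1-\kappa(\cB)/2 .
\]
For $A=1/2$ all these quantities are equal. Moreover, $\kappa(\cB)>0$ if and only if $\cB$ is H\"older smooth.
\end{theorem}

The follower in the lower bound keeps a default action unless he can gain more than $\eta$ by changing it. Since exact best responses are always admissible, the theorem also gives $\rho_\sigma(\cB)\le1-\kappa(\cB)/2$.

\begin{proposition}\label{prop:lq}
If $\cB$ is an $\ell_q$ ball centered at the origin with $1<q<\infty$, then \eqref{eq:P} holds with $\kappa=1$, and $\cR^*(d,T)\le\mathrm{poly}(d)\,\tO(\sqrt T)$ for every $\sigma\ge0$.
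\end{proposition}

Thus adding the segment in Example~\ref{ex:stadium} raises the exponent from $1/2$ to $1-\alpha/2$.

\section{Conclusions}

When the reward is linear in the follower's action, the shape of his action set determines whether expertise can be a curse. With exact observations, corners are the only obstruction, and without them the linear bandit rate is attained. With noisy observations, H\"older smoothness gives a rate that is sharp in the worst case. A doubling inequality gives the exponent of each planar body.

Two questions remain open. For $m\ge3$, $\eta=0$ and $\sigma>0$ we have no formula for the exponent of every body, and we do not know whether H\"older smoothness is necessary outside the semialgebraic case. Also, our bounds for the stadium differ by a factor $d^{\alpha/2}$, up to logarithms.

\appendix

\section{Proofs in Section~\ref{sec:lower}}

\subsection{Proof of Lemma~\ref{lem:blind}}
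\begin{proof}
Assume that the claimed bound is positive, so that $K>1$ and $z\ne0$. Let $N=4T$ and $n=d-1$. Draw $u_1,\dots,u_N$ independently and uniformly from $\{\pm n^{-1/2}\}^n$. By Hoeffding's inequality, each pair has $|u_i\cdot u_j|>1/K$ with probability at most $2e^{-n/(2K^2)}\le2/N^2$. So we can fix unit vectors with $|u_i\cdot u_j|\le1/K$ for all $i\ne j$.

Consider the game with parameters and actions
\[
\theta_i=\frac{(1,u_i)}{\sqrt2},\qquad
a_j=\frac{\sqrt2}{\lambda}\big[\,y\ \ \ Kzu_j^\top\big],\qquad i,j\le N .
\]
Each $a_j$ has Frobenius norm at most one, and $a_j\theta_i=(y+s_{ij}z)/\lambda$ with $s_{ij}=Ku_i\cdot u_j$. We have $s_{ii}=K$ and $|s_{ij}|\le1$ for $j\ne i$. Under $\theta_i$, let the follower answer $a_j$ with $b(s_{ij})$ for $j\ne i$. This is admissible because $\lambda\ge1$.

Fix an algorithm, and let $P_i$ be the law of the history under $\theta_i$. Let $P_0$ be its law when every action gives the reference response $b(0)$ and mean reward $b(0)\cdot y/\lambda$. Let $Q_i$ be its law when $a_i$ gives these reference values and all other actions behave as under $\theta_i$.

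Let $E_i$ be the event that $a_i$ is never played. Then $P_i(E_i)=Q_i(E_i)$. At most $T$ of the $4T$ actions are played, so some $i$ has $P_0(E_i)\ge3/4$. In each round, the reward and the response each contribute at most $\delta^2/2$ to $\mathrm{KL}(P_0\|Q_i)$. (If $\sigma=0$, the responses coincide.) Hence $\mathrm{KL}(P_0\|Q_i)\le T\delta^2\le1/8$, and Pinsker's inequality gives $Q_i(E_i)\ge1/2$. On $E_i$, every round costs at least $(F(y+Kz)-\max_{|s|\le1}F(y+sz))/\lambda$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:corner}}
\begin{proof}
Let $y_0\ne y_1$ be normals at a corner, scaled so that $F(y_0)=F(y_1)=1$. On the open segment between them, $F=1$ and the best-response set equals $\BR(y_0)\cap\BR(y_1)$. So $b^\circ$ is constant there. Put $y=(y_0+y_1)/2$ and $z=(y_1-y_0)/4$. Since $F\ge\omega\|\cdot\|$, there is a constant $K$ with $F(y+Kz)\ge2$. Lemma~\ref{lem:blind} with $\delta=0$ gives $\cR^*(d,T)\gtrsim T$ whenever $4T\le e^{(d-1)/(4K^2)}$. The first claim follows because $\cR^*$ is nondecreasing in $T$.

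For the second claim we use \citet[Theorem~24.2]{book}. It states that in the linear bandit on $\B^n$ with standard Gaussian noise and $n\le2T$, every algorithm has regret at least $n\sqrt T/(16\sqrt3)$ for some parameter of squared norm $n^2/(48T)$.

Let $n=d-1$ and fix a unit vector $y$. Take the actions $y\,(1,w^\top)/\sqrt2$ for $w\in\B^n$, and the parameters $(1,u)/\sqrt2$ for $\|u\|\le1/2$. The response is always $b^\circ(y)$, and the mean reward is $F(y)(1+w\cdot u)/2$. Up to a known constant, this realizes every linear bandit with parameter norm at most $\omega/4$. That suffices when $T\ge d^2/\omega^2$.
\end{proof}

\section{Proofs in Section~\ref{sec:ucb}}

\subsection{Proof of Proposition~\ref{prop:ucb}}

We use the determinant argument in reverse time order.

\begin{lemma}\label{lem:span}
For any $v_1,\dots,v_L\in2\B^d$ there is an index $i$ such that $v_i=\sum_{j>i}c_jv_j+e$ with $\sum_j|c_j|\le\sqrt L$ and $\|e\|\le1/T$.
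\end{lemma}
\begin{proof}
Let $V_i=T^{-2}I+\sum_{j>i}v_jv_j^\top$ and $n=L/d$. Then
\[
\prod_{i=1}^L(1+v_i^\top V_i^{-1}v_i)=\frac{\det V_0}{\det V_L}\le(1+4nT^2)^d<2^L,
\]
because $2^{n/2}\ge16T^2$ and $2^{n/2}\ge n$. So $v_i^\top V_i^{-1}v_i\le1$ for some $i$. Put $u=V_i^{-1}v_i$, $c_j=v_j\cdot u$ and $e=T^{-2}u$. Then $v_i=V_iu=e+\sum_{j>i}c_jv_j$, and $T^2\|e\|^2+\sum_{j>i}c_j^2=u^\top V_iu\le1$. The Cauchy--Schwarz inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:ucb}]
\emph{Confidence sets.}
A standard Gaussian vector of dimension at most $m$ has norm above $\beta$ with probability at most $(2T)^{-4}$. Take a union bound over all windows of consecutive rounds. With probability at least $1-1/T$, in every window of every length $n$, the averages of $\xi_t$ and of $w_t$ have norm at most $\beta/\sqrt n$. We work on this event. Its complement adds at most $1$ to the regret.

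Consider a completed level $k$ with action $a$, and put $y=a\theta^\star$. The average true response $\bar b$ lies in the convex set $\BR_\eta(y)$. Since $2^k\le T$, we have $\eta\le2^{-k/2}$. Therefore
\[
|\hat r-F(y)|\le\delta_k/2,\qquad\|\hat b-\bar b\|\le\sigma\delta_k/2 .
\]
So $\theta^\star$ is never removed, and $U$ is always at least the optimal reward. Also, if $\theta'$ survives an update at level $k$, then $y$ and $a\theta'$ are $\delta_k$-confusable.

\emph{Fewer than $L$ episodes end with an update at level $k$.}
Suppose that $L$ do. List their optimistic pairs $(a_i,\theta_i)$ in time order, and put $v_i=\theta_i-\theta^\star$. Take $i$ from Lemma~\ref{lem:span} and let $y=a_i\theta^\star$. For $j>i$, the parameter $\theta_j$ survived episode $i$, so $y$ and $y+a_iv_j$ are $\delta_k$-confusable.

By the lemma, $a_i\theta_i$ is within $1/T$ of the convex hull of $y$ and the points $y\pm\sqrt L\,a_iv_j$ with $j>i$. Since $\delta_k\ge T^{-1/2}$, convexity of $F$ and \eqref{eq:E} give
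\[
F(a_i\theta_i)-F(y)\le HL^{M/2}\delta_k^\gamma+1/T .
\]
As $1/T\le\delta_k$, it follows that $U-\hat r<\eps_k$ in episode $i$. This contradicts the stopping rule.

\emph{Regret.}
Including the last, possibly unfinished episode, at most $L$ episodes have $k$ as their final level. Each lasts fewer than $2^{k+1}$ rounds. If $k\ge1$, such an episode passed level $k-1$, so its regret per round is at most
\[
U-F(y)\le\eps_{k-1}+\delta_{k-1}/2\le2\eps_k .
\]
For $k=0$ the regret per round is at most $1\le2\eps_0$. Finally, $\eps_k\le12H\beta L^{M/2}2^{-k\gamma/2}$. Summing the geometric series on each side of $2^k=T/L$ gives
\[
\cR(T)\le1+\sum_{k\ge0}2\eps_k\min\{T,2^{k+1}L\}\lesssim\beta L^{(M+\gamma)/2}T^{1-\gamma/2}.\qedhere
\]
\end{proof}

\subsection{Proofs of Theorem~\ref{thm:smooth} and Corollary~\ref{cor:semi}}
\begin{proof}
Let $y,y'$ be $\delta$-confusable with $\delta\le1$, with responses $b,b'$. If they lie on a common ray from the origin, then $\|y-y'\|\le\delta/\omega$. This includes the case where one of them is zero.

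In part (a) we have $b=b'$, so they always lie on a common ray. In part (b), if both are nonzero, then $y=F(y)\nu(b)/F(\nu(b))$, and likewise for $y'$. By \eqref{eq:basic},
\[
\|y-y'\|\le\delta/\omega+2\|\nu(b)-\nu(b')\|/\omega^2\lesssim\delta^\alpha .
\]
Since $F$ is $1$-Lipschitz, \eqref{eq:E} holds with $M=1$, and with $\gamma=1$ in (a) and $\gamma=\alpha$ in (b). Apply Proposition~\ref{prop:ucb}.

For the corollary we use the \L ojasiewicz inequality \citep[Corollary~2.6.7]{bcr}. If $f_1,f_2$ are continuous semialgebraic functions on a compact semialgebraic set and $f_2$ vanishes wherever $f_1$ does, then $|f_2|^N\le C|f_1|$ for some $N,C$. If $\cB$ has no corner, then $\nu$ is semialgebraic, and it is continuous because its graph is compact. Taking $f_1=\|b-b'\|$ and $f_2=\|\nu(b)-\nu(b')\|$ shows that $\cB$ is H\"older smooth, so it is not cursed. The converse is Theorem~\ref{thm:corner}.
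\end{proof}

\subsection{Proof of Theorem~\ref{thm:stadium}}
\begin{proof}
Let $p=1+1/\alpha\ge2$, so that $2F(y)=\|y\|_p+|y_1|$. A best response to $y\ne0$ is half the sum of a best response in $[-e_1,e_1]$ and the vector $x(y)$ with coordinates $\sgn(y_i)|y_i|^{p-1}/\|y\|_p^{p-1}$.

\emph{Smoothness.}
Let $y,y'$ be normals at $b,b'$ with $\|y\|_p=\|y'\|_p=1$. The segment contributes a nonnegative amount to $(b-b')\cdot(y-y')$. For real $s,t$ we have $(\sgn(s)|s|^{p-1}-\sgn(t)|t|^{p-1})(s-t)\ge2^{2-p}|s-t|^p$. Hence
\[
2(b-b')\cdot(y-y')\ge(x(y)-x(y'))\cdot(y-y')\ge2^{2-p}\|y-y'\|_p^p .
\]
This gives $\|y-y'\|\lesssim\|b-b'\|^\alpha$, so $\cB$ is $\alpha$-smooth.

\emph{Lower bound.}
Let $w(t)=e_2+t(e_1+e_2)$. For $t\ge0$ we have $F(w(t))\ge\frac12+t$. For $-\frac12\le t<0$ the formulas above give
\[
F(w(t))=\tfrac12+O(|t|^p),\qquad b^\circ(w(t))=\tfrac12(e_2-e_1)+O(|t|^{p-1}).
\]
In this range we also have $F(w(t))\le(1+|t|)/2$, because $\|\cdot\|_p\le\|\cdot\|_1$.

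Put $s=c_1T^{-\alpha/2}$, $y=w(-2s)$ and $z=s(e_1+e_2)$, with a constant $c_1\le1/7$. The segment in Lemma~\ref{lem:blind} is $w([-3s,-s])$, and its hypothesis holds with $\delta=O(s^{p-1})=O(c_1^{p-1}T^{-1/2})$. Choose $c_1$ so small that $8T\delta^2\le1$. Take
\[
K=\min\Big\{\frac1s,\ \sqrt{\frac{d-1}{4\log(4T)}}\Big\}\ge7 .
\]
Then $\lambda\le3$, and the difference of rewards in the lemma is at least $(K-2)s-3s/2\ge Ks/2$. So $\cR^*(d,T)\ge TKs/12$, as claimed. Taking $d=\lceil200\log(4T)\rceil$ and $T\to\infty$ gives $\rho_\sigma(\cB)\ge1-\alpha/2$. Theorem~\ref{thm:smooth}(b) gives the reverse inequality.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:hidden}}
\begin{proof}
Let $\chi$ be a $C^\infty$ convex function that vanishes on $[0,\infty)$, has $\chi''>0$ on $(-\infty,0)$, and grows superlinearly at $-\infty$. The body $\{(s,t):s^2+t+\chi(t)\le1\}$ has $C^\infty$ boundary and positive curvature, and the origin is an interior point. The same then holds for its polar. Let $\cB$ be the polar, scaled to fit in $\B^2$. Then $F(s,1-s^2)$ is constant for $|s|\le1$. Fix $K>1$ such that $F(K,1-K^2)$ exceeds this constant by at least $1$.

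Let $n$ be the largest integer with $1+n+n^2\le d$. If $n\ge4K^2\log(4T)$, take $u_1,\dots,u_{4T}\in\R^n$ and $s_{ij}$ as in the proof of Lemma~\ref{lem:blind}. Let $\theta_i=(1,u_i,u_i\otimes u_i)/\sqrt3$. Let $a_j$ be the matrix with rows $(0,Ku_j,0)$ and $(1,0,-K^2u_j\otimes u_j)$, divided by $\sqrt3K^2$. Pad with zeros to dimension $d$. Then $\|a_j\|\le1$ and
\[
a_j\theta_i=(s_{ij},1-s_{ij}^2)/(3K^2).
\]
All pairs with $j\ne i$ have the same mean reward, and under $\theta_i$ the action $a_i$ is better by at least $1/(3K^2)$. As in the proof of Lemma~\ref{lem:blind}, for some $i$ this action is never played with probability at least $3/4$. So the regret is $\gtrsim T$ whenever $4T\le e^{n/(4K^2)}$. Monotonicity in $T$ finishes the proof.
\end{proof}

\section{Proofs in Section~\ref{sec:exact}}

Both theorems use the following observation.

\begin{lemma}\label{lem:holder}
If \eqref{eq:E} holds for all $\delta>0$, with $\eta=0$ and some $\sigma>0$, then $\cB$ is $(\gamma/M)$-smooth.
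\end{lemma}
\begin{proof}
Let $y\ne y'$ be normals at $b,b'$ with $F(y)=F(y')=\omega$. Their norms lie in $[\omega,1]$, and they are $\delta$-confusable for every $\delta>\|b-b'\|/\sigma$. For $K=3/\|y-y'\|$ we have $F(y+K(y'-y))\ge2\omega$. So \eqref{eq:E} gives $\|y-y'\|^M\lesssim\|b-b'\|^\gamma$. The corresponding unit normals differ by at most $2\|y-y'\|/\omega$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:planar}}
\begin{proof}
\textbf{Upper bound.}
We show that \eqref{eq:D} implies \eqref{eq:E} for all $\delta>0$, with the same $\gamma$ and with $M=C+1$. Proposition~\ref{prop:ucb} then gives $\rho_\sigma(\cB)\le1-\gamma(\cB)/2$.

\emph{Normalization.}
Let $y,y'$ be $\delta$-confusable, with responses $b,b'$. We may assume $\delta\le1$ and $\sigma\delta<\omega$. If $y$ or $y'$ is zero, then $\|y-y'\|\le\delta/\omega$ and we are done. Otherwise replace $y'$ by $y'F(y)/F(y')$. This moves it by at most $\delta/\omega$, and so changes the left side of \eqref{eq:E} by at most $K\delta/\omega$. Then divide both vectors by $F(y)\le1$, which can only increase that side when it is positive.

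So we may assume $F(y)=F(y')=1$, with both norms in $[1,1/\omega]$, and $z=y'-y\ne0$. Let $u,u'$ be the directions of $y,y'$, and let $\varphi>0$ be the angle between them. Then
\[
\|z\|\le2\varphi/\omega^2,\qquad|z\cdot b|=|y'\cdot(b-b')|\le\sigma\delta/\omega<1 .
\]
In particular $u'\cdot b>0$. Since $u\cdot b\ge\omega$, we get $\cos(\varphi/2)=\|u+u'\|/2\ge\omega/2$.

\emph{Responses between $u$ and $u'$.}
Let $I$ be the middle half of the shorter arc from $u$ to $u'$. Take $v\in I$ and $x\in\BR(v)$. The vector $v$ is a combination of $u$ and $u'$ with positive coefficients. From $u\cdot(x-b)\le0\le v\cdot(x-b)$ we deduce $u'\cdot(x-b)\ge0$. In the same way, $u\cdot(b'-x)\le0\le u'\cdot(b'-x)$.

Choose coordinates with $u=(-\sin\frac\varphi2,\cos\frac\varphi2)$ and $u'=(\sin\frac\varphi2,\cos\frac\varphi2)$. Any vector $e$ with $u\cdot e\le0\le u'\cdot e$ has first coordinate at least $\|e\|\cos\frac\varphi2$. Adding this for $e=x-b$ and $e=b'-x$ gives
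\[
\|x-b\|+\|b'-x\|\le\|b'-b\|/\cos(\varphi/2).
\]
Hence $\ell(I)\lesssim\delta$.

\emph{Extrapolation.}
Let $w=y\pm Kz$. We may assume $w\ne0$. Let $J$ be the smallest arc centered at $u$ that contains $u'$ and $w/\|w\|$. Then $I\subseteq J$, and $\varphi\le|J|\lesssim K\varphi$ by \eqref{eq:basic}. For $x\in\BR(w)$, inequality \eqref{eq:D} gives
\[
F(w)-F(y)\le x\cdot(w-y)\le K|z\cdot b|+K\|z\|\ell(J)
\lesssim K\delta+K|J|\ell(J)\lesssim K^{C+1}\delta^\gamma .
\]

\textbf{Lower bound.}
Suppose $\cR^*(d,T)\le C_0d^{C_0}T^\rho$ for all $d,T$, with $\rho<1$. By Theorem~\ref{thm:corner}, $\rho\ge1/2$ and $\cB$ has no corner, so $\ell(I)>0$ for every arc. We prove \eqref{eq:D} for each $0<\gamma<2(1-\rho)$. This gives $\rho\ge1-\gamma(\cB)/2$.

Fix $I\subseteq J$. Let $u$ be the midpoint of $I$, let $b=b^\circ(u)$, and let $\tau$ be a unit vector orthogonal to $b$. The function $G(w)=F(w)-b\cdot w$ is nonnegative, convex and positively homogeneous, and $G(u+s\tau)=F(u+s\tau)-F(u)$. Put $R=16|J|/\omega^2$. Choose the sign of $\tau$ so that $S:=G(u+R\tau)\ge G(u-R\tau)$.

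\emph{The hidden reward satisfies $S\ge|J|\ell(J)/7$.}
If $|J|>\omega/4$, then $S\ge\omega(R-1)-1\ge2$, while $|J|\ell(J)\le4\pi$. Now suppose $|J|\le\omega/4$. Take $v\in J$ and $x\in\BR(v)$ with $x\ne b$, and set $w=v+|J|(x-b)/\|x-b\|$. Then
\[
G(w)\ge w\cdot(x-b)\ge|J|\,\|x-b\|,\qquad\|w-u\|\le2|J| .
\]
The number $\mu=(w\cdot b)/(u\cdot b)$ satisfies $|\mu-1|\le2|J|/\omega\le1/2$. Since $w-\mu u$ is orthogonal to $b$, we can write $w=\mu(u+s\tau)$ with $|s|\le8|J|/\omega\le R$. By convexity, $G(w)\le3S/2$. So every such $x$ is within $3S/(2|J|)$ of $b$, and $|J|\ell(J)\le3S$.

\emph{The hard game.}
Let $z=|I|\tau/(2\pi)$ and $K=2\pi R/|I|\ge1$. For $|s|\le1$, the direction of $u+sz$ lies in $I$ by \eqref{eq:basic}. So $b(s)=b^\circ(u+sz)$ is within $\ell(I)$ of $b$, and
\[
0\le F(u+sz)-F(u)\le sz\cdot(b(s)-b)\le\ell(I).
\]
Thus Lemma~\ref{lem:blind} applies with $y=u$, $\delta=\max\{1,1/\sigma\}\ell(I)$ and $\lambda\lesssim1$. If $\delta>1/4$, then \eqref{eq:D} is trivial. Otherwise take $T=\lfloor1/(8\delta^2)\rfloor$ and $d=\lceil1+4K^2\log(4T)\rceil$. We obtain
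\[
S-\ell(I)\lesssim d^{C_0}T^{\rho-1}\lesssim K^{2C_0}\ell(I)^\gamma .
\]
Since $K\lesssim|J|/|I|$, this proves \eqref{eq:D}.

\textbf{The last claim.}
If $\cB$ is not cursed, then $\gamma(\cB)>0$. So \eqref{eq:E} holds for all $\delta>0$, and Lemma~\ref{lem:holder} shows that $\cB$ is H\"older smooth. The converse is Theorem~\ref{thm:smooth}(b).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:tol}}
\begin{proof}
Every profile is nondecreasing and satisfies $0\le g(s)\le s$. Also $g(s)\ge\omega(s-1)-1$, so $g(s)\le1$ implies $s\le3/\omega$.

\textbf{Upper bounds.}
Assume \eqref{eq:P}. Let $y,y'$ be $\delta$-confusable with $\delta,\eta\le1$, and put $\zeta=\eta+\sigma\delta$. We claim that
\begin{equation}\label{eq:E2}
F\big(y\pm K(y'-y)\big)-F(y)\lesssim K^{C+1}(\delta+\zeta^\kappa).
\end{equation}
Let $v=(y+y')/2$ and $z=(y'-y)/2$. Confusability gives a point of $\BR_\zeta(y)\cap\BR_\zeta(y')$, so
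\[
F(y)+F(y')-2F(v)\le2\zeta .
\]
If $F(v)\le\delta+4\zeta$, then $\|y\|,\|y'\|\lesssim\delta+\zeta$, and \eqref{eq:E2} follows.

Otherwise take $x\in\BR(v)$ and put $G(w)=F(w)-x\cdot w$. The numbers $G(v\pm z)$ are nonnegative and their sum is at most $2\zeta$. Their difference is $F(y')-F(y)-2x\cdot z$, so $|x\cdot z|\le\delta/2+\zeta$. Write $z=\mu v+z'$ with $\mu=x\cdot z/F(v)$. Then
\[
x\cdot z'=0,\qquad|\mu|\le1/2,\qquad\|\mu v\|\le(\delta+\zeta)/\omega .
\]
By homogeneity, $G(v\pm z'/(1\pm\mu))\le4\zeta$. By convexity and $G(v)=0$, also $G(v\pm z'/2)\le4\zeta$.

Let $g$ be the profile at $v/\|v\|$ in the direction of $z'$, and put $s=\|z'\|/(2\|v\|)$. (If $z'=0$, take any profile.) Then $g(s)\le4\zeta/\|v\|\le1$. The points in \eqref{eq:E2} have the form $v+tz$ with $|t|\le3K$. Using \eqref{eq:P} and $\|v\|\le1$, we get
\[
F(v+tz)-F(v)\le3K\|\mu v\|+\|v\|\,g(6Ks)\lesssim K(\delta+\zeta)+K^C\zeta^\kappa .
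\]
Since $F(v)\le F(y)+\delta/2$, this proves \eqref{eq:E2}.

If $T^{-1/2}\le\delta\le1$, then $\eta=T^{-A}\le\delta^{2A}\le\delta$. So \eqref{eq:E} holds with $\gamma=\kappa$ for every $\sigma$, and with $\gamma=\min\{1,2A\kappa\}$ for $\sigma=0$. Proposition~\ref{prop:ucb} gives both upper bounds.

\textbf{Lower bound.}
Let $\sigma\ge0$, and suppose $\cR^*(d,T)\le C_0d^{C_0}T^\rho$ for all $d,T$, with $\rho<1$. Theorem~\ref{thm:corner} gives $\rho\ge1/2$. Take a profile with data $y,\tau,b$, and take $s$ with $g(s)\le1$. If $T^{-A}\ge g(s)$, then $b$ is an admissible response on the whole segment from $y-s\tau$ to $y+s\tau$, and its reward there is constant. Apply Lemma~\ref{lem:blind} with $z=\pm s\tau$, $\delta=0$ and $d=\lceil1+4K^2\log(4T)\rceil$. Since $\lambda\le6K/\omega$,
\[
g(Ks)-g(s)\lesssim K\big(K^2\log(4T)\big)^{C_0}T^{\rho-1}.
\]
Take $T=\lfloor g(s)^{-1/A}\rfloor$, or let $T\to\infty$ if $g(s)=0$. This proves \eqref{eq:P} for every $0<\kappa<(1-\rho)/A$. Hence $\rho\ge1-A\kappa(\cB)$.

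\textbf{H\"older smoothness.}
If $\kappa(\cB)>0$, apply \eqref{eq:E2} with $\eta=0$ and $\sigma=1$, and then Lemma~\ref{lem:holder}.

The converse is the classical duality between smoothness and convexity \citep{lind}. Let $\cB$ be $\alpha$-smooth, with gauge $Q(x)=\min\{t\ge0:x\in t\cB\}$. The gradient of $Q$ at $x\ne0$ is $\nu/F(\nu)$, with $\nu$ evaluated at $x/Q(x)$. By \eqref{eq:basic}, this gradient is $\alpha$-H\"older on $\{\|x\|\ge\omega/2\}$.

Take a profile with data $y,\tau,b$, and let $\tau'$ be the component of $\tau$ orthogonal to $y$. Since $\tau\cdot b=0$ and $y\cdot b\ge\omega$, we have $\tau\cdot\tau'=1-(y\cdot\tau)^2\ge\omega^2$. The gradient of $Q$ at $b$ is parallel to $y$, so $Q(b+\eps\tau')\le1+C_1\eps^{1+\alpha}$ for $0\le\eps\le\omega/2$. Therefore
\[
F(y+s\tau)\ge\frac{(y+s\tau)\cdot(b+\eps\tau')}{Q(b+\eps\tau')}
\ge\frac{F(y)+s\eps\omega^2}{1+C_1\eps^{1+\alpha}} .
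\]
For $s\le3/\omega$, take $\eps=c_1s^{1/\alpha}$ with a small constant $c_1$. This gives $g(s)\gtrsim s^{1+1/\alpha}$. Hence $g(Ks)\le Ks\lesssim Kg(s)^{\alpha/(1+\alpha)}$, and $\kappa(\cB)>0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:lq}}
\begin{proof}
Here $F$ is a multiple of $\|\cdot\|_p$, where $1/p+1/q=1$. Let
\[
D(x,h)=|x+h|^p-|x|^p-p\sgn(x)|x|^{p-1}h .
\]
For $h\ne0$, the ratio of $D(x,h)$ to $h^2(|x|+|h|)^{p-2}$ lies between two positive constants. Indeed, the ratio is scale invariant. On $|x|+|h|=1$ it is continuous and positive, and it tends to $p(p-1)/2$ as $h\to0$.

For a profile with data $y,\tau,b$, put $\psi(t)=\|y+t\tau\|_p^p-\|y\|_p^p$. The condition $\tau\cdot b=0$ cancels the linear terms, so $\psi(t)=\sum_iD(y_i,t\tau_i)$. Hence $\psi(\pm Ks)\lesssim K^{\max\{p,2\}}\psi(s)$. By the mean value theorem, $g(Ks)\lesssim\max_\pm\psi(\pm Ks)$, and $\psi(s)\lesssim g(s)$ when $g(s)\le1$. This proves \eqref{eq:P} with $\kappa=1$. The regret bound follows from \eqref{eq:E2} and Proposition~\ref{prop:ucb}.
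\end{proof}

\end{document}
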